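# BOOTSTRAP CHOICE OF TUNING PARAMETERS: AN ELEMENTARY PROOF OF THE LÉGER–ROMANO THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an estimator is selected from a family $\{T_{n,\beta}:\beta\in I\}$ by minimizing a bootstrap estimate of risk. Léger and Romano (1990, Theorem 2.1) showed that the selected estimator is asymptotically equivalent to the best member of the family. They assume a bounded continuous loss, a well separated optimum, and weak convergence of the estimator process, under the true and the resampling distributions, to a common limit with continuous paths in a separable set. We prove their theorem in full, for an arbitrary semi-metric index set, by applying the definition of weak convergence to two explicit families of functions. No almost sure representation, tightness argument or uniformity theorem is used. Confidence limits follow when the limiting distribution function is continuous. For the double bootstrap we impose one further condition, and an example shows that it cannot simply be omitted.

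*Key words and phrases*: Bootstrap, confidence limits, random index, risk function, weak convergence.

## 1. Introduction

Besides approximating sampling distributions, the bootstrap of Efron (1979) can be used to choose among estimators. Léger and Romano (1990) gave a general theory of this use, with applications to trimming proportions, bandwidths and linear combinations of estimators. This paper gives a simpler proof of their main result, Theorem 2.1.

To describe the problem, let $x_n$ be a sample of size $n$ from $P$, and let $T_{n,\beta}=T_{n,\beta}(x_n)$, $\beta\in I$, be estimators of a real parameter $\theta(P)$. For a loss function $l$ and norming constants $\tau_n$, the risk under a distribution $Q$ is

$$R_n(\beta,Q)=E_Q\,l\big(\tau_n|T_{n,\beta}-\theta(Q)|\big).\tag{1.1}$$

One estimates $P$ by $\hat Q_n$ and takes an approximate minimizer $\hat\beta_n$ of $R_n(\cdot,\hat Q_n)$. Two things have to be shown: the risks converge uniformly in $\beta$, and a consistent random index may be replaced by its limit.

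Léger and Romano obtain each from the Skorohod–Dudley almost sure representation theorem, applied in a space that is generally nonseparable. Their argument is brief, but it rests on the construction of the coupling.

The standard alternative also leaves the work to general theorems. Convergence of the risks is an instance of the uniformity of weak convergence over bounded equicontinuous classes (Ranga Rao (1962), Pollard (1984), p. 74; see also Bickel and Millar (1992)). The usual proofs of that result without coupling cover most of the limiting mass by finitely many small sets, approximate the whole class on these sets, and estimate the remainder. The random index is then handled by joint convergence in a product space and the continuous mapping theorem, as in van der Vaart (1998), Lemma 19.24.

The proof in Section 2 needs neither these theorems nor the constructions behind them. In both problems the difficulty is that the index moves with $n$. We bound the quantity of interest by a supremum over a fixed set of indices, which is a tail of a sequence in the first problem and a ball in the second. The definition of weak convergence applies directly to that supremum, and the set is then allowed to shrink. The only other tools are a diagonal subsequence, bounded convergence, and Slutsky's lemma on the real line. The origins of these devices are given after the proof.

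Section 2 also derives confidence limits. Section 3 contains two examples concerning the hypotheses. The proof of the main theorem depends on neither.

## 2. General formulation and proofs

Let $(I,d_I)$ be a semi-metric space. Let $L_\infty(I)$ be the space of bounded real functions on $I$, with the supremum norm $\|\cdot\|$ and the $\sigma$-field generated by the open balls. Call a real function on $L_\infty(I)$ a *test function* if it is bounded, continuous and measurable. As in Léger and Romano (1990), weak convergence means convergence of the expectations of all test functions.

For a sample from $Q$, the process $\beta\mapsto\tau_n[T_{n,\beta}-\theta(Q)]$ is taken to be a random element of $L_\infty(I)$. Its law is $J_n(Q)$, with marginals $J_n(\beta,Q)$. Whenever an index $\hat\gamma_n$ depends on the data, it is understood that $T_{n,\hat\gamma_n}$ and the distance from $\hat\gamma_n$ to a fixed index are random variables.

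The limiting process is denoted by $Z$, its law by $J(P)$ and its marginals by $J(\beta,P)$. The limiting risk is $R(\beta,P)=E\,l(|Z(\beta)|)$. The optimal index $\beta_P$ is assumed to be well separated:

$$\inf\{R(\beta,P):d_I(\beta,\beta_P)>\delta\}>R(\beta_P,P)\qquad\text{for all }\delta>0.\tag{2.1}$$

One observation settles the measurability of the functions we use, even for uncountable $I$. If $A\subset I$ is nonempty and $k\ge2\|z\|$, then

$$\sup_A z=\|z+k1_A\|-k,\qquad \inf_A z=k-\|z-k1_A\|.\tag{2.2}$$

Distances to fixed points of $L_\infty(I)$ are measurable. Letting $k\to\infty$ shows that the continuous maps $z\mapsto\sup_Az$ and $z\mapsto\inf_Az$ are measurable. In particular, so is $z\mapsto z(\beta)$.

**THEOREM 2.1** (Léger and Romano). *Let $l$ be bounded and continuous, and assume* (2.1). *Let $C_P$ be a collection of sequences of distributions that includes the constant sequence $P$. Suppose $J_n(P_n)$ converges weakly to $J(P)$ for each $\{P_n\}\in C_P$, and that the paths of $Z$ are continuous and belong to a separable set $D\subset L_\infty(I)$.*

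(i) *For each $\{P_n\}\in C_P$,*

$$\sup_{\beta\in I}|R_n(\beta,P_n)-R(\beta,P)|\to0.$$

(ii) *Suppose $\{\hat Q_n\}\in C_P$ almost surely under $P$, and let $\hat\beta_n$ satisfy*

$$R_n(\hat\beta_n,\hat Q_n)<\inf_{\beta\in I}R_n(\beta,\hat Q_n)+\varepsilon_n,$$

*where $0<\varepsilon_n\to0$. Then, almost surely,*

$$\Delta_n\equiv\sup_{\beta\in I}|R_n(\beta,\hat Q_n)-R(\beta,P)|\to0\qquad\text{and}\qquad d_I(\hat\beta_n,\beta_P)\to0.$$

(iii) *If $\{P_n\}\in C_P$ and $d_I(\hat\gamma_n,\beta_P)\to0$ in probability under $P_n$, then the law of $\tau_n[T_{n,\hat\gamma_n}-\theta(P_n)]$ under $P_n$ converges weakly to $J(\beta_P,P)$. In particular, with $\hat\beta_n$ as in* (ii) *and $\hat T_n=T_{n,\hat\beta_n}$, the law $L_n(P)$ of $\tau_n[\hat T_n-\theta(P)]$ under $P$ has this limit.*

(iv) *With $\hat T_n$ as in* (iii), *$\tau_n[\hat T_n-T_{n,\beta_P}]\to0$ in probability under $P$.*

The original statement has $P_n=P$ in (iii). Allowing $P_n$ to vary does not change the proof.

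**PROOF.** Fix $\{P_n\}\in C_P$ and write $Z_n(\beta)=\tau_n[T_{n,\beta}-\theta(P_n)]$, the sample being drawn from $P_n$.

(i) Suppose not. Then there are $\varepsilon>0$, integers $n_k\uparrow\infty$, indices $\beta_k$, and a choice of sign in $h(t)=\pm l(|t|)$ such that

$$E\,h(Z(\beta_k))+\varepsilon\le E\,h(Z_{n_k}(\beta_k))\qquad\text{for all }k.\tag{2.3}$$

Each $z\in D$ is bounded. Passing to a diagonal subsequence, we may therefore assume that $z(\beta_k)$ converges for every $z$ in a countable dense subset of $D$. A uniform limit of convergent real sequences is convergent, so $z(\beta_k)$ converges for every $z\in D$. Hence $W=\lim_kh(Z(\beta_k))$ exists. Put

$$f_m(z)=\sup_{k\ge m}h(z(\beta_k)).$$

This is a test function: it is bounded, it is a countable supremum of measurable functions, and it is continuous because $h$ is uniformly continuous on bounded intervals. For $k\ge m$, the right side of (2.3) is at most $Ef_m(Z_{n_k})$. Letting $k\to\infty$ gives

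$$EW+\varepsilon\le Ef_m(Z).$$

But $f_m(Z)\to W$ boundedly as $m\to\infty$, a contradiction.

(ii) On the event $\{\hat Q_n\}\in C_P$, part (i) gives $\Delta_n\to0$. Also,

$$R(\hat\beta_n,P)\le R_n(\hat\beta_n,\hat Q_n)+\Delta_n\le R_n(\beta_P,\hat Q_n)+\varepsilon_n+\Delta_n\le R(\beta_P,P)+\varepsilon_n+2\Delta_n.$$

By (2.1), $d_I(\hat\beta_n,\beta_P)\to0$ on that event.

(iii) and (iv). Let $B_m=\{\beta:d_I(\beta,\beta_P)\le1/m\}$. By (2.2),

$$g_m(z)=\min\Big\{1,\ \sup_{B_m}z-\inf_{B_m}z\Big\}$$

is a test function, and

$$E\min\{1,|Z_n(\hat\gamma_n)-Z_n(\beta_P)|\}\le\Pr\{\hat\gamma_n\notin B_m\}+Eg_m(Z_n).$$

As $n\to\infty$, the right side tends to $Eg_m(Z)$. This tends to $0$ as $m\to\infty$, by continuity of $Z$ at $\beta_P$ and bounded convergence. Thus

$$Z_n(\hat\gamma_n)-Z_n(\beta_P)\to0\quad\text{in probability}.\tag{2.4}$$

The law of $Z_n(\beta_P)$ converges weakly to $J(\beta_P,P)$, since $z\mapsto\varphi(z(\beta_P))$ is a test function for every bounded continuous $\varphi$. By Slutsky's lemma, adding real random variables that tend to $0$ in probability does not change a weak limit. This proves the first assertion of (iii). By (ii), we may take $P_n=P$ and $\hat\gamma_n=\hat\beta_n$. This gives the second assertion, and (2.4) becomes (iv). ∎

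The ingredients of this proof are classical. The diagonal extraction is that of the Arzelà–Ascoli theorem, and applying it to a supposed counterexample is a familiar way to prove uniformity. Tail envelopes come from the proof of Fatou's lemma. The closest earlier work is on Fatou's lemma for varying measures, by Serfozo (1982) and Feinberg *et al.* (2014), and on its form for equicontinuous integrands, by Feinberg *et al.* (2020). Those results concern Borel measures and a given sequence of integrands, and the proof in Feinberg *et al.* (2014) passes through semicontinuous regularization and the portmanteau inequality. Here the envelopes are already test functions, so both steps disappear.

Part (ii) is the usual consistency argument for approximate minimizers, as in the original proof. Controlling a random index by an oscillation goes back to Anscombe (1952), and Léger and Romano mention a route through stochastic equicontinuity in their Technical Remark 6. What is offered here is the arrangement of these ideas into a proof that starts from the definition of weak convergence.

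We turn to confidence limits. The law $L_n(P)$ can be estimated in two ways. The first is $J_n(\hat\beta_n,\hat Q_n)$, which holds the selected index fixed during resampling. This is a known device; see Hall and Kang (2001) for bandwidths. The second is the double bootstrap $L_n(\hat Q_n)$, which applies the entire selection rule to each sample from $\hat Q_n$ and so produces a new index $\hat\beta_n^*$. For the latter we use the following condition:

$$d_I(\hat\beta_n^*,\beta_P)\to0\ \text{ in probability under }\hat Q_n,\ \text{ for almost every data sequence}.\tag{2.5}$$

Write $L_n(x,P)$ for the distribution function of $L_n(P)$. For a distribution function $H$, write $H^{-1}(\alpha)=\inf\{x:H(x)\ge\alpha\}$.

**THEOREM 2.2.** *Suppose the hypotheses of Theorem* 2.1 *hold, including those in part* (ii), *and that the distribution function $F$ of $J(\beta_P,P)$ is continuous. Let $\hat H_n$ be the distribution function of $J_n(\hat\beta_n,\hat Q_n)$ or, provided* (2.5) *holds, that of $L_n(\hat Q_n)$.*

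(i) *Almost surely, $\sup_x|\hat H_n(x)-L_n(x,P)|\to0$.*

(ii) *For $0<\alpha<1$,*

$$P\{\tau_n[\hat T_n-\theta(P)]\ge\hat H_n^{-1}(\alpha)\}\to1-\alpha.$$

**PROOF.** (i) Fix a data sequence outside the exceptional null sets, and apply Theorem 2.1(iii) with $P_n=\hat Q_n$. In the first case take for $\hat\gamma_n$ the index $\hat\beta_n$, which is now nonrandom. In the second case take $\hat\beta_n^*$. Either way, $\hat H_n\to F$ pointwise. Also $L_n(\cdot,P)\to F$ pointwise. By Pólya's theorem, pointwise convergence of distribution functions to a continuous distribution function is uniform.

(ii) For $0<\eta<\min(\alpha,1-\alpha)$, choose $u$ and $v$ with $F(u)=\alpha-\eta$ and $F(v)=\alpha+\eta$. Almost surely, $u\le\hat H_n^{-1}(\alpha)\le v$ for all large $n$. Since $L_n(\cdot,P)\to F$, every limit point of the probability in question lies in $[1-\alpha-\eta,\,1-\alpha+\eta]$. Let $\eta\to0$. ∎

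*Technical Remarks.*

1. The proof of Theorem 2.1 separates the roles of the two assumptions on $Z$. Parts (i) and (ii) use separability but no continuity of paths. Relation (2.4) uses only almost sure continuity at the single point $\beta_P$, and no separability. Monotonicity of $l$ is never needed.

2. Theorem 2.2 of Léger and Romano (1990) concerns the double bootstrap and is stated without (2.5). Its proof asserts that the selected index is consistent under every sequence in $C_P$. The stated hypotheses, however, control $\hat Q_n$ only for samples from $P$. Example 2 below shows that some further assumption is required. Their Theorem 2.1 is unaffected.

## 3. Examples

*Example 1. Separability cannot be dropped.* The diagonal extraction is the only step that uses separability, and without this hypothesis Theorem 2.1(i) is false. Give $I=\{0,1,2,\dots\}$ the discrete metric, so that all paths are continuous. Let $Z(0)=0$, and let $Z(1),Z(2),\dots$ be independent and uniform on $\{0,1\}$. Obtain $Z_n$ from $Z$ by setting the $n$-th coordinate equal to $1$. This fits the framework with $Z$ as the first observation, $T_{n,\beta}=Z_n(\beta)$, $\theta=0$, $\tau_n=1$, and $C_P$ containing only the constant sequence.

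For every test function $f$,

$$Ef(Z_n)-Ef(Z)=E\{f(Z)[2Z(n)-1]\}\to0$$

by Bessel's inequality, since the variables $2Z(n)-1$, $n\ge1$, are orthonormal. With $l(t)=\min(t,1)$, condition (2.1) holds at $\beta_P=0$. Yet $R_n(n,P)-R(n,P)=1/2$ for all $n\ge1$.

*Example 2. Failure of the double bootstrap without* (2.5). Let $P_{a,\theta}$ be the law of $(a,U,V)$, where $a$ is a real constant and $U,V$ are independent normal variables with mean $\theta$. Their variances are $(1,4)$ if $a\ge0$ and $(4,1)$ if $a<0$. Take $I=\{1,2\}$, $\tau_n=n^{1/2}$ and $l(t)=\min(t,1)$. Let $T_{n,1}$ and $T_{n,2}$ be the sample means $\bar U_n$ and $\bar V_n$. The value of $a$ is observed, so we may define

$$\hat Q_n=P_{1/n-2a,\ \bar U_n}.$$

Let $\hat\beta_n$ be the exact minimizer of the bootstrap risk. Let $P=P_{0,0}$, and let $C_P$ consist of all sequences $\{P_{a_n,\theta_n}\}$ with every $a_n\ge0$.

Along each such sequence, $J_n(P_n)=N(0,1)\otimes N(0,4)$ exactly, so (2.1) holds with $\beta_P=1$. Under $P$, the sequence $\hat Q_n=P_{1/n,\bar U_n}$ belongs to $C_P$, and it even converges weakly to $P$ almost surely. Thus all the hypotheses of Theorem 2.1 hold, and $F$ is the standard normal distribution function $\Phi$, which is continuous and strictly increasing. Moreover, $\hat\beta_n=1$ and $L_n(P)=N(0,1)$.

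A sample from $\hat Q_n$, however, yields an estimated distribution whose first parameter is $-1/n$. Hence $\hat\beta_n^*=2$ and $L_n(\hat Q_n)=N(0,4)$ for every $n$. The double bootstrap confidence limit has coverage $1-\Phi(2\Phi^{-1}(\alpha))$, which differs from $1-\alpha$ unless $\alpha=1/2$. By contrast, $J_n(\hat\beta_n,\hat Q_n)=N(0,1)$ gives exact coverage.
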